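# Mixing on a Fixed Graph is Only as Sharp as it is Irreversible, up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalised minimax fidelity $F(G)$ measures how sharply the worst-placed input of a computational graph can ever be represented at its output. For feedforward graphs it is at most a constant times the backward mixing time $T$, which suggests that sharpness is bought with slowness. We show that slowness alone buys very little. Let $G$ be any weighted graph, feedforward or not, that applies the same row-stochastic diffusion matrix at every layer. We attach to this matrix an explicit *asymmetry* $\iota\in[0,1]$. For uniform graphs of constant in-degree, $\iota$ is the fraction of edges that are one-way. We prove that

$$F(G)\le C\cdot\min\Big\{T,\ \log 2T+\frac{\sqrt{\iota T}}{1-\iota}\Big\}$$

for a universal constant $C$. For every $T$ and $\iota$, this is attained up to a constant factor by a graph with sufficiently many nodes. The same law holds with a depth budget in place of $T$. In particular, a symmetric diffusion matrix needs a mixing time exponential in its fidelity, and fidelity proportional to $T$ requires $\iota=1-O(T^{-1/2})$.

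## 1. Introduction

Choosing a computational graph means deciding which nodes may read from which. Causal attention makes every edge between distinct nodes one-way. Most rewiring methods for graph neural networks make every edge two-way (Topping et al., 2022; Deac et al., 2022). Bidirectional attention lies in between, since its edges are two-way but carry unequal weights.

Vitvitskyi et al. (2025) proposed to assess feedforward graphs by their *mixing time* and their normalised minimax *fidelity*. Tjandra et al. (2026) then proved that $F(G)\le\frac83T_{bwd}(G)$ for feedforward graphs with a unique source and sink. So a sharp graph must be slow. A designer also needs to know when slowness can be turned into sharpness. It often cannot: the directed line on $n$ nodes has fidelity of order $\sqrt n$, while the undirected line mixes far more slowly and has bounded fidelity.

In this paper, we show that the missing resource is **irreversibility**, and we determine its exchange rate. Consider all graphs with mixing time at most $T$ and asymmetry at most $\iota$, with fixed weights and any number of nodes. For large $T$, their best fidelity has the following order.

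| Asymmetry | Best possible fidelity |
|---|---|
| $\iota\le(\log T)^2/T$ | $\log T$ |
| $(\log T)^2/T\le\iota\le1/2$ | $\sqrt{\iota T}$ |
| $1/2\le\iota\le1-T^{-1/2}$ | $\sqrt T/(1-\iota)$ |
| $\iota\ge1-T^{-1/2}$ | $T$ |

The linear bound of Tjandra et al. has the right order only in the last row. Our contributions are as follows.

- **Fidelity is Controlled by Walks That Keep to a Schedule.** Label each node by the time at which it is sharpest. If fidelity is high, a walk from a typical node must keep meeting these labels exactly on time (Theorem 4.3).
- **Fidelity is Bounded by Irreversibility.** We prove the law above for every row-stochastic matrix, with no assumption on degrees, self-loops or the stationary distribution (Theorem 5.1). We also prove $F(G)\le C(\log 2T+\sqrt{T/T_{rev}})$ whenever $T_{rev}\ge1$. Here $T_{rev}$ is the number of steps for which a uniformly started walk remains hard to tell from its own reversal.
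- **The Bound is Tight in Every Regime.** We give matching graphs for all $T$ and $\iota$ (Theorem 5.5).
- **Consequences for Standard Architectures.** We specialise the law to feedforward masks, undirected graphs and bidirectional attention with fixed logits (Section 6).

## 2. Related Work

We use the framework of Vitvitskyi et al. (2025), and the view of fidelity as a backward random walk due to Tjandra et al. (2026). De Ocáriz Borde (2025) applies the same metrics to multi-head attention.

For reversible chains, Norris et al. (2017) proved $\sum_y\sup_t\Delta^t_{xy}\le2e\max\{1,\log(1/\pi_x)\}$. For symmetric matrices this gives $F=O(\log n)$, and our $O(\log 2T)$ is smaller when $T=n^{o(1)}$. Their inequality and that of Tjandra et al. both control fidelity *averaged* over nodes. Our law is false for the average (Section 5.4), so it needs a different argument.

The logarithmic term has classical roots. Ornstein (1969) used delayed releases of mass to show that powers of a self-adjoint Markov operator can violate the weak $L^1$ maximal inequality; see also Tao (2015). Our symmetric example is a quantitative version of his idea. Spector & Stockdale (2026) prove a weak $L^1$ bound for the Euclidean heat semigroup that is logarithmic in the dimension.

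That precision costs irreversibility is the theme of thermodynamic uncertainty relations (Barato & Seifert, 2015; Proesmans & Van den Broeck, 2017) and of work on coherent oscillations (Oberreiter et al., 2022). These motivated our square-root term. They concern currents and oscillation frequencies, whereas fidelity concerns peak probabilities of individual states. Our asymmetry is a discrete-time form of pseudo-entropy production (Shiraishi, 2021), and $T_{rev}$ is close in spirit to the decision time of Roldán et al. (2015). Recently, Chen & Limmer (2026) bounded the accuracy of Markov networks by entropy production, and Kim (2026) related query–key asymmetry to irreversibility in world models. We know of no earlier bound on minimax fidelity in terms of irreversibility.

## 3. Background

A computational graph $G$ has a node set $\mathcal V$ of size $n$ and a non-negative adjacency matrix $\mathbf A$ with no zero row. The entry $A_{xy}$ is the weight with which $x$ reads from $y$. Every layer applies the diffusion matrix $\boldsymbol\Delta=\mathrm{RowNorm}(\mathbf A)$, and one node $o$ is the output. The graph is *uniform* if $\mathbf A$ is binary. It is *feedforward* if $\mathbf A$ is triangular, in which case $o$ is the sink. We assume neither property.

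Let $X_0,X_1,\dots$ be the Markov chain with transition matrix $\boldsymbol\Delta$, and let $\mathbb P_y$ be its law from $y$. For feedforward graphs this is the backward walk. Distributions are row vectors. The letters $C,c$ denote positive universal constants, which may change from line to line.

### 3.1. Quantifying Speed: Mixing Time

For a stationary distribution $\pi$, let

$$T(G)=\min\Big\{t\ge1:\ \max_x\|\Delta^t_{x\cdot}-\pi\|_1<\tfrac12\Big\}.$$

For feedforward graphs this is $T_{bwd}(G)$. Statements involving $T(G)$ assume that it is finite.

### 3.2. Quantifying Sharpness: Normalised Minimax Fidelity

The fidelity, and the fidelity within an integer depth $L\ge1$, are

$$F(G)=n\min_y\sup_{t\ge0}\Delta^t_{oy},\qquad F_L(G)=n\min_y\max_{0\le t\le L}\Delta^t_{oy}.$$

Our proofs allow any starting distribution $\beta$, and any *reference distribution* $\mu$ with positive entries. We therefore set

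$$\Phi_L(\mu)=\max_\beta\ \min_y\ \max_{0\le t\le L}\frac{(\beta\boldsymbol\Delta^t)_y}{\mu_y}.$$

### 3.3. Quantifying Irreversibility: Asymmetry and Reversal Time

Put $Q_{xy}=\mu_x\Delta_{xy}$. The **asymmetry** is

$$\iota(\mu)=\frac12\sum_{x,y}\frac{(Q_{xy}-Q_{yx})^2}{Q_{xy}+Q_{yx}}=1-\sum_{x,y}\frac{2Q_{xy}Q_{yx}}{Q_{xy}+Q_{yx}},$$

where terms with zero denominator are omitted.

For a path $\gamma=(\gamma_0,\dots,\gamma_s)$, let $\bar\gamma$ be its reversal and let $p(\gamma)=\mu_{\gamma_0}\prod_{i=1}^s\Delta_{\gamma_{i-1}\gamma_i}$. The total variation distance between an $s$-step walk and its reversal is

$$\delta_s=\sum_{\gamma\in\mathcal V^{s+1}}\big(p(\gamma)-p(\bar\gamma)\big)_+=1-\sum_{\gamma\in\mathcal V^{s+1}}\min\{p(\gamma),p(\bar\gamma)\}.$$

The **reversal time** is $T_{rev}(\mu)=\sup\{m\in\mathbb Z_{\ge0}:\delta_s\le\frac14\text{ for all }s\le m\}$. It may be infinite.

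We write $\iota(G)$ and $T_{rev}(G)$ when $\mu$ is uniform. Three cases explain the scale of $\iota(G)$.

- **Symmetric Matrices.** $\iota(G)=0$ exactly when $\boldsymbol\Delta=\boldsymbol\Delta^\top$. This differs from the symmetry of Tjandra et al., which asks only that $G$ be *isomorphic* to its reverse.
- **Uniform Graphs of Constant In-Degree.** $\iota(G)$ is the fraction of edges whose reverse is absent. Self-loops count as two-way.
- **Feedforward Graphs.** $1-\iota(G)=\operatorname{tr}(\boldsymbol\Delta)/n$ is the mean self-loop weight.

## 4. Fidelity and Walks That Keep to a Schedule

We first show that the mixing time acts as a depth budget.

**Lemma 4.1.** *Let $\kappa=n\max_y\mu_y$. Then $F_L(G)\le\kappa\,\Phi_L(\mu)$ and $F(G)\le3\kappa\,\Phi_{T(G)}(\mu)$.*

*Proof.* The first claim is immediate. For the second, write $T=T(G)$. Any two rows of $\boldsymbol\Delta^T$ are within total variation distance $1/2$. By submultiplicativity, $(\Delta^{kT}_{o\cdot}-\pi)_+$ has mass at most $2^{-k}$. Hence

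$$\beta'=\pi+\sum_{k\ge0}(\Delta^{kT}_{o\cdot}-\pi)_+$$

has mass at most $3$, and it dominates every $\Delta^{kT}_{o\cdot}$. Thus $\Delta^{kT+s}_{oy}\le(\beta'\boldsymbol\Delta^s)_y$ for $0\le s<T$. Normalising $\beta'$ gives the claim. □

**Definition 4.2.** Fix $\beta$ and $L$. Let $\phi_y=\max_{0\le t\le L}(\beta\boldsymbol\Delta^t)_y$, and let $\tau(y)$ be a time attaining this maximum. We call $\tau$ the *schedule*. Given weights $w:\mathcal V\to[0,1]$, the weighted number of *on-time visits* of a walk is

$$N=\sum_{s\ge0}w(X_s)\,\mathbf 1\{\tau(X_s)=\tau(X_0)+s\}.$$

The next inequality is a variant of the classical last-exit decomposition. It lets us replace the walk from the output by a walk from a typical node.

**Theorem 4.3.** *For all weights $w$ and every real $k>0$,*

$$\sum_y\phi_y\,w(y)\,\mathbb P_y(N\le k)\le k.$$

*Proof.* Run the walk from $\beta$. Put $a_j=w(X_j)\mathbf 1\{\tau(X_j)=j\}$ and $N_j=\sum_{i\ge j}a_i$. The indices $j$ with $N_j\le k$ form a final segment, so

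$$\sum_ja_j\mathbf 1\{N_j\le k\}\le k.$$

Given $X_j=y$ with $\tau(y)=j$, the variable $N_j$ has the law of $N$ under $\mathbb P_y$. Also, $X_{\tau(y)}=y$ has probability $\phi_y$. Taking expectations proves the claim. □

## 5. The Irreversibility–Fidelity Bound

Define

$$\Psi(L,\iota)=\min\Big\{L,\ \log2L+\frac{\sqrt{\iota L}}{1-\iota}\Big\},\qquad\Psi(L,1)=L.$$

**Theorem 5.1** (Irreversibility–Fidelity Bound)**.** *For every row-stochastic $\boldsymbol\Delta$, every reference distribution $\mu$ and every $L\ge1$, we have $\Phi_L(\mu)\le C\,\Psi(L,\iota(\mu))$. In particular,*

$$F_L(G)\le C\,\Psi\big(L,\iota(G)\big)\qquad\text{and}\qquad F(G)\le C\,\Psi\big(T(G),\iota(G)\big).$$

The proof counts on-time visits in two phases. For about $T_{rev}$ steps the walk is nearly reversible, and it makes only logarithmically many on-time visits. Afterwards, round trips blur its arrival times at a diffusive rate. We treat the second phase first.

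### 5.1. Round Trips Blur Arrival Times

In the next lemma, $g_j$ is mass injected at time $j$. The hypothesis says that the injection has little content at frequencies far from $0$ and $\pi$.

**Lemma 5.2.** *Let $1\le m\le L$ be integers. Let $g_0,g_1,\dots$ be non-negative row vectors whose sum has positive entries and mass at most $1$. Suppose that*

$$\Big\|\sum_je^{ij\theta}g_j\Big\|_1\le\frac4{m|\sin\theta|}\qquad\text{whenever }\sin\theta\ne0.$$

*Then there are weights $w:\mathcal V\to[0,1]$ such that*

$$\sum_y\mu_yw(y)\ge\frac{1-\delta_m}2\qquad\text{and}\qquad\sum_yw(y)\max_{0\le t\le L}\Big(\sum_{j\le t}g_j\boldsymbol\Delta^{t-j}\Big)_y\le C\sqrt{\frac Lm}.$$

*Proof Sketch.* The weight $w(y)$ is the share of the flow leaving $y$ that is matched by flow returning along the same $m$-step path. A round trip of $2s$ steps turns the phase at frequency $\theta$ by $2s\theta$, which forces cancellation. An energy inequality limits the total cancellation, and hence the amplitude at each frequency. Appendix A gives the full proof. □

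### 5.2. Fidelity is Bounded by the Reversal Time

Define the symmetric matrix $K_{xy}=\sqrt{\Delta_{xy}\Delta_{yx}}$. By Cauchy–Schwarz,

$$\Big|\sum_{x,y}a_xK_{xy}b_y\Big|^2\le\sum_{x,y}\Delta_{xy}|a_x|^2\cdot\sum_{x,y}\Delta_{yx}|b_y|^2=\|a\|_2^2\,\|b\|_2^2,$$

so its spectrum lies in $[-1,1]$. For every path $\gamma$ with $s$ steps,

$$\sqrt{p(\gamma)p(\bar\gamma)}=\sqrt{\mu_{\gamma_0}}\ K_{\gamma_0\gamma_1}\cdots K_{\gamma_{s-1}\gamma_s}\ \sqrt{\mu_{\gamma_s}}.\tag{1}$$

**Theorem 5.3.** *For every $\boldsymbol\Delta$, $\mu$ and $L\ge1$:*

*(a) if $\iota(\mu)<1$, then $\Phi_L(\mu)\le C\sqrt L/(1-\iota(\mu))$;*

*(b) if $T_{rev}(\mu)\ge1$, then $\Phi_L(\mu)\le C\big(\log2L+\sqrt{L/T_{rev}(\mu)}\big)$.*

*Proof.* Fix $\beta$, and take $\phi$ and $\tau$ as in Definition 4.2.

For (a), apply Lemma 5.2 with $m=1$, $g_0=(\beta+\mu)/2$ and $g_j=0$ for $j\ge1$. This gives $\sum_yw(y)\phi_y\le C\sqrt L$. The minimum of two numbers is at least half their harmonic mean, so $1-\delta_1\ge(1-\iota(\mu))/2$. Hence $\sum_y\mu_yw(y)\ge(1-\iota(\mu))/4$. Dividing these two bounds proves (a).

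For (b), put $m=\min\{L,T_{rev}(\mu)\}$ and $r=e^{-4/m}$.

**Step 1: a symmetric comparison.** Under $\mathbb P$, start the walk from $\mu$, and let $\sigma$ be independent of it with $\mathbb P(\sigma=s)=(1-r)r^s$ for $s\ge0$. Define a second measure $\mathbb K$ on $(\sigma,X)$ by

$$\mathbb K\big(\sigma=s,\ (X_0,\dots,X_s)=\gamma\big)=(1-r)r^s\sqrt{p(\gamma)p(\bar\gamma)}.$$

After time $\sigma$, the walk continues according to $\boldsymbol\Delta$. By Cauchy–Schwarz, $\mathbb K$ has mass at most $1$. We write $\mathbb K[\cdot]$ for integration against it.

We have $p(\gamma)-\sqrt{p(\gamma)p(\bar\gamma)}\le(p(\gamma)-p(\bar\gamma))_+$ and $\mathbb P(\sigma>m)\le e^{-4}<\frac1{32}$. So every event $E$ satisfies

$$\mathbb P(E)\le\mathbb K(E)+\sum_s(1-r)r^s\delta_s\le\mathbb K(E)+\tfrac14+\tfrac1{32}.\tag{2}$$

Let $\mathbf R_\theta=(\mathbf I-re^{i\theta}\mathbf K)^{-1}$. For $\xi\in[-1,1]$, the number $|1-re^{i\theta}\xi|=|e^{-i\theta}-r\xi|$ is at least $|\sin\theta|$ and at least $1-r$. Therefore

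$$\|\mathbf R_\theta\|_2\le\min\Big\{\frac1{|\sin\theta|},\frac1{1-r}\Big\},\qquad\text{where}\quad\frac1{2m}\le1-r\le\frac4m.\tag{3}$$

**Step 2: early visits.** Let $N_1$ count the times $s\le\sigma$ with $\tau(X_s)=\tau(X_0)+s$. Put $f=(1-r)\mathbf R_0\sqrt\mu$, so that $\|f\|_2\le1$. Using (1) and summing over the steps between $s$ and $\sigma$,

$$\begin{aligned}\mathbb K[N_1]&=\sum_{s\ge0}r^s\sum_{x,y}\sqrt{\mu_x}\,K^s_{xy}\,f_y\,\mathbf 1\{\tau(x)+s=\tau(y)\}\\&=\frac1{2\pi}\int_0^{2\pi}\big(e^{i\theta\tau}\sqrt\mu\big)^{\!\top}\mathbf R_\theta\big(e^{-i\theta\tau}f\big)\,d\theta.\end{aligned}$$

Here $\sqrt\mu$ is a column vector, and the products inside brackets are entrywise. Both bracketed vectors have norm at most $1$. By (3),

$$\mathbb K[N_1]\le\frac1{2\pi}\int_0^{2\pi}\min\Big\{\frac1{|\sin\theta|},2m\Big\}\,d\theta\le C\log2m.$$

**Step 3: late visits.** Let $g_j(y)=\mathbb K\big(X_\sigma=y,\ \tau(X_0)+\sigma=j\big)$. The sum of these vectors has mass at most $1$. The case $\sigma=0$ shows that it dominates $(1-r)\mu$. By (1),

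$$\sum_je^{ij\theta}g_j(y)=(1-r)\sqrt{\mu_y}\,\big(\mathbf R_\theta(e^{i\theta\tau}\sqrt\mu)\big)_y.$$

By Cauchy–Schwarz and (3), this vector has $\ell^1$ norm at most $4/(m|\sin\theta|)$. So Lemma 5.2 applies, and its weights satisfy $\sum_y\mu_yw(y)\ge\frac38$.

Define $N$ using these weights, and let $N_2$ be the part of $N$ with $s>\sigma$. Since the walk follows $\boldsymbol\Delta$ after time $\sigma$,

$$\mathbb K[N_2]=\sum_yw(y)\sum_{j<\tau(y)}\big(g_j\boldsymbol\Delta^{\tau(y)-j}\big)_y\le C\sqrt{L/m}.$$

**Step 4: conclusion.** Since $N\le N_1+N_2$, Markov's inequality gives $\mathbb K(N>k)\le\frac1{32}$ for some $k=C(\log2m+\sqrt{L/m})$. By (2), $\mathbb P(N>k)\le\frac5{16}$. Hence

$$\sum_y\mu_y\,w(y)\,\mathbb P_y(N\le k)\ge\tfrac38-\tfrac5{16}=\tfrac1{16}.$$

Theorem 4.3 now gives $\min_y\phi_y/\mu_y\le16k$, which proves (b). □

With Lemma 4.1, part (b) gives $F(G)\le C\big(\log2T(G)+\sqrt{T(G)/T_{rev}(G)}\big)$ whenever $T_{rev}(G)\ge1$.

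### 5.3. From Reversal Time to Asymmetry

**Lemma 5.4.** *$T_{rev}(\mu)\ge\lfloor1/(32\,\iota(\mu))\rfloor$, where the right side is infinite if $\iota(\mu)=0$.*

*Proof.* By (1), $b_s:=\sum_{\gamma\in\mathcal V^{s+1}}\sqrt{p(\gamma)p(\bar\gamma)}=\sqrt\mu^\top\mathbf K^s\sqrt\mu$. Since $1-\xi^s\le s(1-\xi)$ on $[-1,1]$, the spectral theorem gives $1-b_s\le s(1-b_1)$. Geometric means dominate harmonic means, so $1-b_1\le\iota(\mu)$. By Cauchy–Schwarz,

$$\delta_s=\frac12\sum_\gamma\Big|\sqrt{p(\gamma)}-\sqrt{p(\bar\gamma)}\Big|\Big(\sqrt{p(\gamma)}+\sqrt{p(\bar\gamma)}\Big)\le\sqrt{2(1-b_s)}\le\sqrt{2s\,\iota(\mu)}.$$

This is at most $\frac14$ when $32s\,\iota(\mu)\le1$. □

*Proof of Theorem 5.1.* Write $\iota=\iota(\mu)$. We always have $\min_y\phi_y/\mu_y\le\sum_y\phi_y\le L+1$, which also settles the case $\iota=1$. If $\frac1{32}<\iota<1$, apply Theorem 5.3(a) and use $\sqrt L\le\sqrt{32\iota L}$. If $\iota\le\frac1{32}$, then Lemma 5.4 gives $T_{rev}(\mu)\ge\max\{1,1/(64\iota)\}$, and we apply Theorem 5.3(b). The bounds on $F_L(G)$ and $F(G)$ follow from Lemma 4.1 with uniform $\mu$. □

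### 5.4. Tightness of the Bound

**Theorem 5.5.** *For every integer $L\ge1$ and every $\iota\in[0,1]$, there is a weighted graph $G$ with $T(G)\le L$, $\iota(G)\le\iota$ and*

$$F(G)\ge F_L(G)\ge c\,\Psi(L,\iota).$$

*Proof.* Let $\mathbf U$ be the matrix with all entries $1/n$. It has mixing time $1$, asymmetry $0$ and fidelity $1$. We may therefore assume $L\ge4$.

We may also ignore the constraint on $T(G)$. Indeed, replace $\boldsymbol\Delta$ by $(1-\frac2L)\boldsymbol\Delta+\frac2L\mathbf U$. The new mixing time is at most $L$, because $2(1-\frac2L)^L<\frac12$. The asymmetry does not increase, because $(a-b)^2/(a+b)$ is jointly convex. Finally, $F_L$ drops by a factor of at most $(1-\frac2L)^{-L}\le16$.

It now suffices to attain $\log2L$ and $\min\{L,\sqrt{\iota L}/(1-\iota)\}$ separately, and to take the better graph. Appendix B attains the first with a symmetric matrix. For the second we use feedforward graphs.

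**The lazy line.** Let $h\ge1$ and $0<\alpha\le\frac12$. On the nodes $0,\dots,h$, the walk starts at $0$ and is absorbed at $h$. Elsewhere it advances with probability $\alpha$ and otherwise stays put. The asymmetry is at most $\alpha$.

The law $\mathrm{Bin}(t,\alpha)$ has a mode at $\lfloor(t+1)\alpha\rfloor$. This takes each value $0,\dots,h$ at some time $t\le h/\alpha$, when the variance is at most $h$. By Chebyshev's inequality, the mode then has probability at least $c/\sqrt h$. So every node receives probability at least $c/\sqrt h$ within depth $h/\alpha$.

**Case $\iota\le\frac9{10}$.** Take $\alpha=\iota/2$ and $h=\lfloor\alpha L\rfloor$. If $h\ge1$, the lazy line has $F_L\ge c\sqrt{\iota L}$. If $h=0$, then $\iota L<2$ and $\mathbf U$ suffices.

**Case $\iota>\frac9{10}$.** Put

$$h=\lfloor L/4\rfloor,\qquad d=\Big\lfloor\min\Big\{\sqrt L,\ \frac1{10(1-\iota)}\Big\}\Big\rfloor\ge1.$$

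From the output, the walk crosses $h$ layers of $d$ nodes each, always moving to a uniform node of the next layer. It then enters a lazy line with parameters $h$ and $\alpha=\frac12$.

We have $hd\le n\le4hd$ and $\operatorname{tr}\boldsymbol\Delta\ge h/2$. Hence $1-\iota(G)\ge1/(8d)\ge1-\iota$. Within depth $3h+1\le L$, every node receives probability at least $\min\{1/d,c/\sqrt h\}\ge c/\sqrt L$. Therefore

$$F_L\ge c\,d\sqrt L\ge c\min\{L,\sqrt L/(1-\iota)\}.\qquad\square$$

**Remark.** The symmetric matrix of Appendix B has $\sum_y\max_{t\le L}\Delta^t_{oy}\ge cL$. So averaged fidelity can be linear in the depth with no irreversibility at all, and no bound on the plain average can prove Theorem 5.1.

## 6. Consequences for Standard Architectures

### 6.1. Feedforward Graphs

In a feedforward graph, the only two-way edges are the self-loops. Theorem 5.1 therefore gives the following.

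**Corollary 6.1.** *A feedforward graph with a unique source and mean self-loop weight $\eta=\operatorname{tr}(\boldsymbol\Delta)/n$ satisfies $F(G)\le C\sqrt{(1-\eta)\,T_{bwd}(G)}/\eta+C\log2T_{bwd}(G)$.*

Thus $F(G)\le\frac83T_{bwd}(G)$ can be tight up to constants only if $\eta=O(T_{bwd}(G)^{-1/2})$. A residual connection of constant weight rules this out as the mixing time grows.

### 6.2. Undirected Graphs

If $\mathbf A=\mathbf A^\top$, take $\mu$ proportional to the weighted degrees. Then $\iota(\mu)=0$, so Lemma 4.1 and Theorem 5.1 give the following.

**Corollary 6.2.** *Let $G$ be undirected, and let $\kappa$ be the ratio of its maximum to its mean weighted degree. Then $F(G)\le C\kappa\log2T(G)$ and $F_L(G)\le C\kappa\log2L$, for every choice of output.*

For bounded $\kappa$, no undirected rewiring reaches a large fidelity $F$ in depth less than $e^{cF}$. The directed line needs depth only $O(F^2)$.

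### 6.3. Bidirectional Attention

**Corollary 6.3.** *Let $A_{xy}=e^{Z_{xy}}$ on the edges of an undirected mask, and $A_{xy}=0$ elsewhere. Suppose that $|Z_{xy}-Z_{yx}|\le2\varepsilon$ on every edge, with $\varepsilon\le1$. Let every layer apply $\boldsymbol\Delta=(1-\alpha)\mathbf I+\alpha\,\mathrm{RowNorm}(\mathbf A)$, with $0<\alpha\le1$. If $\kappa$ is the ratio of the maximum to the mean row sum of $\mathbf A$, then*

$$F_L\le C\kappa\big(\log2L+\varepsilon\sqrt{\alpha L}\big).$$

*Proof.* Take $\mu$ proportional to the row sums. Off the diagonal, $\mathbf Q$ is proportional to $\mathbf A$ and has mass at most $\alpha$. On each edge,

$$\frac{|A_{xy}-A_{yx}|}{A_{xy}+A_{yx}}=\tanh\frac{|Z_{xy}-Z_{yx}|}2\le\tanh\varepsilon.$$

Hence $\iota(\mu)\le\alpha\tanh^2\varepsilon\le\min\{\alpha\varepsilon^2,0.6\}$. Apply Lemma 4.1 and Theorem 5.1. □

The dependence on $\varepsilon$ is optimal. Take $\alpha=1$ and a ring of $n=\lfloor L\tanh(\varepsilon/2)\rfloor\ge3$ nodes. Give the steps $-1,0,+1$ the weights $e^{-\varepsilon},2,e^{\varepsilon}$, so that $\kappa=1$. On the unrolled ring, $X_t+t$ has law $\mathrm{Bin}(2t,q)$ with $2q-1=\tanh(\varepsilon/2)$. So $X_t$ has a mode at $\lfloor t\tanh(\varepsilon/2)+q\rfloor$. This mode passes every node within depth $L$, and always has probability at least $c/\sqrt L$. Hence $F_L\ge c\,\varepsilon\sqrt L$.

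## 7. Conclusion

We determined, up to universal constants, the largest minimax fidelity that a fixed diffusion matrix can have, given its mixing time and asymmetry. Slowness alone yields a logarithm. Any further gain requires a walk that can be told apart from its reversal within the available depth.

Three limitations remain.

- **Layer-Dependent Weights.** Like the metric itself, our bounds use one matrix at all layers. Some restriction is necessary. Alternating the two perfect matchings of an even cycle uses only symmetric matrices, yet gives fidelity $n$ at depth $n$. An extension would have to count variation across layers as irreversibility.
- **Graph Size.** Our upper bounds hold for every $n$, but tightness is over graphs of unrestricted size. The symmetric example has at least exponentially many nodes in $L$.
- **Many Outputs.** The ring attains the square-root term at every output, whereas the symmetric example serves a special output. We do not know whether a symmetric matrix can have arbitrarily large fidelity at all outputs simultaneously.

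## Impact Statement

This work is theoretical and contains no experiments. Its bounds concern linear diffusion on a fixed graph, and do not by themselves predict the accuracy of trained models.

## References

Barato, A. C. and Seifert, U. Thermodynamic uncertainty relation for biomolecular processes. *Physical Review Letters*, 114:158101, 2015.

Chen, S. W. and Limmer, D. T. Entropy production bounds the accuracy of computation in Markov networks, 2026. arXiv:2608.23764.

de Ocáriz Borde, H. S. Beyond parallelism: Synergistic computational graph effects in multi-head attention, 2025. arXiv:2507.02944.

Deac, A., Lackenby, M., and Veličković, P. Expander graph propagation. In *Learning on Graphs Conference*, 2022.

Kim, G. A path-space formulation of prediction in world models: From a single action to prediction, planning, and irreversibility, 2026. arXiv:2606.28751.

Norris, J., Peres, Y., and Zhai, A. Surprise probabilities in Markov chains. *Combinatorics, Probability and Computing*, 26(4):603–627, 2017.

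Oberreiter, L., Seifert, U., and Barato, A. C. Universal minimal cost of coherent biochemical oscillations. *Physical Review E*, 106:014106, 2022.

Ornstein, D. On the pointwise behavior of iterates of a self-adjoint operator. *Journal of Mathematics and Mechanics*, 18:473–477, 1969.

Proesmans, K. and Van den Broeck, C. Discrete-time thermodynamic uncertainty relation. *Europhysics Letters*, 119:20001, 2017.

Roldán, É., Neri, I., Dörpinghaus, M., Meyr, H., and Jülicher, F. Decision making in the arrow of time. *Physical Review Letters*, 115:250602, 2015.

Shiraishi, N. Optimal thermodynamic uncertainty relation in Markov jump processes. *Journal of Statistical Physics*, 185:19, 2021.

Spector, D. and Stockdale, C. B. The weak-type (1,1) bound for the Hardy–Littlewood maximal function is $O(\sqrt n\log n)$, 2026. arXiv:2609.05377.

Tao, T. Failure of the $L^1$ pointwise and maximal ergodic theorems for the free group, 2015. arXiv:1505.04725.

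Tjandra, B. A., Wigderson, A., Araújo, J. G. M., Vitvitskyi, A., Barbero, F., and Veličković, P. Feedforward mixing is as sharp as it is slow in reverse. In *Workshop on Combining Theory and Benchmarks, ICML*, 2026.

Topping, J., Di Giovanni, F., Chamberlain, B. P., Dong, X., and Bronstein, M. M. Understanding over-squashing and bottlenecks on graphs via curvature, 2022. arXiv:2111.14522.

Vitvitskyi, A., Araújo, J. G. M., Lackenby, M., and Veličković, P. What makes a good feedforward computational graph?, 2025. arXiv:2502.06751.

## A. Proof of Lemma 5.2

Put $\lambda=e^{-1/L}$ and $\mathbf M=\lambda\boldsymbol\Delta$. Define

$$u_t=\sum_{j\le t}g_j\mathbf M^{t-j},\qquad\hat g_\theta=\sum_je^{ij\theta}g_j,\qquad\psi_\theta=\sum_{t\ge0}e^{it\theta}u_t,\qquad\nu=\psi_0.$$

Then $\psi_\theta=e^{i\theta}\psi_\theta\mathbf M+\hat g_\theta$ and $|\psi_\theta|\le\nu$ entrywise. The vector $\nu$ is positive, satisfies $\nu\mathbf M\le\nu$, and has mass at most $1/(1-\lambda)\le2L$. For $t\le L$, Fourier inversion gives

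$$\Big(\sum_{j\le t}g_j\boldsymbol\Delta^{t-j}\Big)_y\le e\,u_t(y)\le\frac e{2\pi}\int_0^{2\pi}|\psi_\theta(y)|\,d\theta.\tag{4}$$

**Step 1: the weights.** For a path $\gamma$, write $\nu[\gamma]=\nu_{\gamma_0}\prod_iM_{\gamma_{i-1}\gamma_i}$. Let

$$\rho_s(y)=\frac1{\nu_y}\sum_{\gamma\in\mathcal V^{s+1}:\ \gamma_0=y}\min\{\nu[\gamma],\nu[\bar\gamma]\}\le\lambda^s.$$

Let $\gamma z$ be the path $\gamma$ extended by a node $z$. Then $\sum_z\nu[\gamma z]\le\nu[\gamma]$. Also $\sum_z\nu[\overline{\gamma z}]\le\nu[\bar\gamma]$, because $\nu\mathbf M\le\nu$. Hence $\rho_{s+1}\le\rho_s$.

Set $w=\lambda^{-m}\rho_m$. Then $0\le w\le1$. Since $m\le L$, we also have $w\le e\rho_s$ for all $s\le m$.

Put $a=\nu/\mu$, entrywise. For $m$-step paths, $\nu[\gamma]=\lambda^ma(\gamma_0)p(\gamma)$. Therefore

$$\sum_y\mu_yw(y)=\sum_\gamma\min\Big\{p(\gamma),\ \frac{a(\gamma_m)}{a(\gamma_0)}\,p(\bar\gamma)\Big\}\ge\sum_{\gamma:\ a(\gamma_m)\ge a(\gamma_0)}\min\{p(\gamma),p(\bar\gamma)\}.$$

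The last summand is invariant under reversal, and at least one of $\gamma,\bar\gamma$ satisfies the condition. So the sum is at least $(1-\delta_m)/2$. This is the first claim.

**Step 2: an energy inequality.** We use a truncation argument, as is standard for equations with $L^1$ data. Fix $\theta$, an integer $1\le s\le m$ and a level $\ell>0$. Put

$$\zeta=e^{is\theta},\qquad J_{yz}=\nu_yM^s_{yz},\qquad q=\psi_\theta/\nu,\qquad\chi_\theta=\sum_{j<s}e^{ij\theta}\hat g_\theta\mathbf M^j.$$

Note that $\chi_0>0$ and $\|\chi_\theta\|_1\le s\|\hat g_\theta\|_1$. Iterating the equation for $\psi_\theta$ gives

$$\nu_zq(z)=\sum_yJ_{yz}\,\zeta q(y)+\chi_\theta(z),\qquad\nu_z=\sum_yJ_{yz}+\chi_0(z).$$

Thus $q(z)$ is a weighted average of the numbers $\zeta q(y)$ and $\chi_\theta(z)/\chi_0(z)$, with weights $J_{yz}$ and $\chi_0(z)$.

Let $\Pi$ be the nearest-point projection of $\mathbb C$ onto the disc of radius $\ell$ about $0$. Define

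$$H(\xi)=\max_{|v|\le\ell}\big(2\operatorname{Re}(\bar v\xi)-|v|^2\big).$$

The maximum is attained at $v=\Pi\xi$. The function $H$ depends only on $|\xi|$, and $0\le H(\xi)\le2\ell|\xi|$. Comparing the maximiser with $v=\Pi\xi'$ and using strong concavity in $v$, we get

$$H(\xi)\ge H(\xi')+2\operatorname{Re}\big(\overline{\Pi\xi'}\,(\xi-\xi')\big)+|\Pi\xi-\Pi\xi'|^2.$$

Apply this with $\xi'=q(z)$, and sum over the weighted average above. The linear terms cancel. Writing $v(y)=\Pi q(y)$, we obtain

$$\sum_yJ_{yz}|\zeta v(y)-v(z)|^2\le\sum_yJ_{yz}H(q(y))+2\ell|\chi_\theta(z)|-\nu_zH(q(z)).$$

Now sum over $z$ and use $\sum_zJ_{yz}\le\nu_y$. This gives

$$\sum_{y,z}J_{yz}|\zeta v(y)-v(z)|^2\le2\ell s\|\hat g_\theta\|_1.\tag{5}$$

**Step 3: round trips.** For all $y$ and $z$,

$$(\zeta^2-1)v(y)=\zeta\big(\zeta v(y)-v(z)\big)+\big(\zeta v(z)-v(y)\big).$$

Consequently,

$$4\sin^2(s\theta)\,|v(y)|^2\le2|\zeta v(y)-v(z)|^2+2|\zeta v(z)-v(y)|^2.$$

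Multiply by $\min\{J_{yz},J_{zy}\}$ and sum over $y,z$. A minimum of sums dominates the sum of minima, so $\sum_z\min\{J_{yz},J_{zy}\}\ge\nu_y\rho_s(y)\ge\nu_yw(y)/e$. Also, $|v(y)|=\ell$ whenever $|q(y)|\ge\ell$. So (5) gives

$$S(\ell):=\sum_{y:\ |q(y)|\ge\ell}\nu_yw(y)\le\frac{2e\,s\,\|\hat g_\theta\|_1}{\ell\sin^2(s\theta)}.\tag{6}$$

**Step 4: summing over frequencies.** Let $\vartheta\in(0,\pi/2]$ be the distance from $\theta$ to $\pi\mathbb Z$. Choose $s=\min\{m,\lfloor\pi/(2\vartheta)\rfloor\}$. Then $|\sin(s\theta)|\ge2s\vartheta/\pi$.

If $s=m$, then $\|\hat g_\theta\|_1/s\le1/m$. Otherwise $s\ge\pi/(4\vartheta)$, and the hypothesis gives $\|\hat g_\theta\|_1\le2\pi/(m\vartheta)$. In both cases $\|\hat g_\theta\|_1/s\le8/m$. By (6) and the bound on the mass of $\nu$,

$$S(\ell)\le\min\Big\{2L,\ \frac C{\ell m\vartheta^2}\Big\}\le CL^{1/4}(\ell m\vartheta^2)^{-3/4}.$$

Since $|q|\le1$,

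$$\sum_yw(y)|\psi_\theta(y)|=\int_0^1S(\ell)\,d\ell\le C\min\big\{L,\ L^{1/4}m^{-3/4}\vartheta^{-3/2}\big\}.$$

Integrate over $\theta$, using the first bound for $\vartheta\le(mL)^{-1/2}$ and the second elsewhere. Each range contributes at most $C\sqrt{L/m}$. Together with (4), this proves the second claim. □

## B. A Symmetric Matrix with Logarithmic Fidelity

**Lemma B.1.** *For every $L\ge4$, there are a symmetric stochastic matrix and an output with $F_L\ge c\log2L$.*

*Proof.* Following Ornstein (1969), we release mass at staggered times, so that earlier releases reinforce later ones. Put $k=\lfloor\log_2L\rfloor\ge2$ and $D=2^k$.

**Step 1: the body.** View $B=\{0,\dots,D-1\}$ as the set of $k$-bit strings, with bit $1$ least significant. Let $\mathbf E_j$ resample the lowest $j$ bits uniformly, and let

$$\mathbf S=2^{-k}\mathbf I+\sum_{j=1}^k2^{-j}\mathbf E_j.$$

This matrix is symmetric and stochastic.

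Suppose that bit $j\ge2$ of $b$ equals $1$. Let $I_j$ be the set of $b'$ that agree with $b$ above bit $j$ and have bit $j$ equal to $0$. As $b'$ ranges over $I_j$, the difference $s=b-b'$ takes $2^{j-1}$ distinct values in $[1,2^j)$.

Consider the event that exactly one of $s$ steps uses $\mathbf E_j$, while the others use $\mathbf I$ or lower levels. Its probability is at least

$$s\,2^{-j}(1-2^{1-j})^{s-1}\ge s\,2^{-j}/16.$$

On this event, the walk from $b'$ ends at $b$ with probability $2^{-j}$. Hence

$$\sum_{b'\in I_j}S^{\,b-b'}_{b'b}\ge\frac{4^{-j}}{16}\cdot\frac{4^{j-1}}2=\frac1{128}.\tag{7}$$

For fixed $b$, the sets $I_j$ are disjoint.

**Step 2: delay lines.** Form an undirected weighted graph with weights $S_{bb'}$ on $B$, and add a root $o$. For each $b\in B$, join $o$ to $b$ by two new paths. The first has $b+1$ edges and the second has $D-b$ edges. On every path, give the $i$-th edge from $o$ the weight $\epsilon^{D+1-i}$, where $\epsilon>0$ is a small rational. Let $\mathbf P$ be the random walk on this graph, and let $\pi$ be its stationary distribution.

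Let $\epsilon\to0$ with $k$ fixed. Then $\pi$ tends to the uniform distribution on $B$. In the limit, the walk from $o$ picks one of the $2D$ paths uniformly, follows it without turning back, and then moves according to $\mathbf S$.

Suppose that at least half of the bits $2,\dots,k$ of $b$ are ones. Count only the first path to each $b'$. By (7),

$$\lim_{\epsilon\to0}P^{\,b+1}_{ob}\ge\frac1{2D}\sum_{b'\le b}S^{\,b-b'}_{b'b}\ge\frac{k-1}{512\,D}.$$

The map $b\mapsto D-1-b$ preserves $\mathbf S$ and flips all bits. So for every remaining $b$, the second paths give the same bound at time $D-b$.

Each interior node of a path has limiting probability $1/(2D)$ at some time in $[1,D]$, while its stationary probability tends to $0$. For the root, $P^2_{oo}\ge\epsilon/(4D)$ and $\pi_o\le2\epsilon^D$. Hence, for small enough $\epsilon$, every state $z$ satisfies

$$\max_{1\le t\le D}\frac{P^t_{oz}}{\pi_z}\ge\frac{k-1}{1024}.\tag{8}$$

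**Step 3: making the matrix symmetric.** All the $\pi_z$ are rational. Choose $n$ such that every $n\pi_z$ is an integer, and replace each state $z$ by $n\pi_z$ copies. For copies $x$ of $z$ and $y$ of $z'$, set

$$\Delta_{xy}=\frac{P_{zz'}}{n\pi_{z'}}.$$

This matrix is stochastic, and it is symmetric because $\mathbf P$ is reversible. For $t\ge1$ we have $\Delta^t_{xy}=P^t_{zz'}/(n\pi_{z'})$. Take any copy of $o$ as the output. Since $D\le L$, (8) gives $F_L\ge(k-1)/1024\ge c\log2L$. □

The paths have $D(D-1)$ interior nodes, each with limiting peak probability $1/(2D)$. For small $\epsilon$, the same matrix therefore has $\sum_y\max_{t\le L}\Delta^t_{oy}\ge cL$, as stated in the remark in Section 5.4.
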